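# Discretely-Discontinuous Coarse Grids for Sparse Matrices That Obey Weyl's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coarse spaces whose basis vectors are each confined to one subdomain, for sparse symmetric positive definite matrices with no known near-nullspace. For any such matrix and any regular partition, we construct from the matrix a coarse space of any prescribed approximation order. Its dimension is bounded by a weighted sum of eigenvalue counts.

On a $d$-dimensional mesh with $s$ subdomains, Weyl's eigenvalue bound for second-order operators then implies that $O(\log\log s)$ vectors per subdomain suffice on average. This is sharp for every $d\ge2$, even if the local basis vectors may overlap.

If $d>1$ and Weyl's bound holds for the principal submatrix on every ball, we also obtain a randomized algebraic preconditioner with condition number at most 6, with high probability. For $n$ unknowns it takes $O(n\log^2 n\,\log\log n)$ arithmetic operations to build and $O(n\log\log n)$ to apply.

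## 1. Introduction

Multigrid and domain decomposition solve a sparse symmetric positive definite (SPD) system $Au=f$ by pairing a local smoother with a coarse space. That space must approximate the vectors of low energy, be small, and have a local basis.

Edwards and Bridson [12] meet these demands by cutting a few *generating vectors* into pieces, one piece per subdomain. When the generating vectors are polynomials, their Discretely-Discontinuous Galerkin (DDG) coarse grid is accurate to high order. They leave open how to construct such coarse grids from $A$ itself.

Behind that problem is a question common to all aggregation methods: for which matrices do good generating vectors exist? One obstruction is an excess of small eigenvalues. A second-order elliptic problem in $d$ dimensions, scaled to norm one, has $O(n\lambda^{d/2})$ eigenvalues below $\lambda$. We call this upper bound *Weyl's law*. It is essentially necessary if boundedly many vectors per subdomain are to work as well as constants do for the Laplacian. However, it makes no reference to eigenvectors, and so gives no evident reason for them to be locally low-dimensional.

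We show that Weyl's law is also sufficient, up to a doubly logarithmic factor that cannot be removed.

1. For every sparse SPD matrix and regular partition, there is a DDG space of any prescribed order whose dimension is controlled by the eigenvalues alone (Theorem 1). Under Weyl's law, on a mesh with $s$ subdomains, it has $O(\log\log s)$ vectors per subdomain on average (Corollary 2).
2. For every $d\ge2$, there are grid matrices that obey Weyl's law on every ball, yet need $\Omega(\log\log s)$ locally supported vectors per subdomain (Theorem 3). A dense coarse space of the same quality needs only $O(1)$.
3. On graphs with $d$-dimensional volume growth, $d>1$, Weyl's law on every ball is enough to build a uniformly effective preconditioner of cost $O(n\log\log n)$ (Theorem 6). The algorithm uses no coordinates, element matrices, sign conditions or near-nullspace vectors.

The upper bounds rest on one observation. When a low-energy vector is restricted from a ball to the ball of half the radius, all but a few directions contract. Over many halvings, the number of exceptional directions is governed by their *average* over the scales, rather than their sum.

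## 2. Related Work

The weak approximation property goes back to Brandt [5]. For a given smoother, the best coarse space of a given size is spanned by global eigenvectors; see Xu and Zikatanov [25]. Our first two results measure the price of replacing that space by a local one.

Smoothed aggregation theory [24] assumes that a few supplied vectors approximate well on every aggregate. Adaptive and bootstrap methods [8, 6] look for such vectors by relaxing random ones. Lüscher [20] cuts the results of inverse iteration into blocks, and calls the underlying phenomenon *local coherence*. Section 6 uses that recipe. We know of no earlier bound on the number of vectors needed that follows from the spectrum and the sparsity pattern alone.

Spectral coarse spaces secure convergence by solving local eigenproblems [23]. There are versions for Gram matrices [17] and for general SPD matrices [1]. Their size is whatever those eigenproblems return, and the multilevel bound in [3] grows exponentially with the number of levels.

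For elliptic equations, Bebendorf and Hackbusch [4] and Babuška and Lipton [2] bound local ranks by iterating the Caccioppoli inequality on nested sets. Adding the ranks of the steps gives a power of a logarithm. We multiply determinants instead. That device comes from the study of harmonic functions of polynomial growth, by Colding and Minicozzi [10] and Kleiner [16].

Diffusion wavelets [9] are an early use of locality and spectral decay to compress powers of an operator. Gamblets [21] give nearly linear complexity for rough diffusion problems, with logarithmic exponents that grow with $d$. For diagonally dominant matrices, nearly linear solvers need no geometric or spectral hypothesis [22, 15]. Modest generalizations of that class are already as hard as arbitrary linear systems [18].

Our solver also uses randomized range finding [13], and aggressive coarsening combined with polynomial iterations, as in [7].

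## 3. Preliminaries

Throughout, $A$ is an $n\times n$ SPD matrix scaled so that $\sum_y|A_{xy}|\le1$ for every $x$. In particular $\|A\|\le1$. Unmarked norms are Euclidean, $\|u\|_B$ is the Euclidean norm over an index set $B$, and $\|u\|_A^2=u^TAu$.

Distances and balls $B(x,r)$ refer to a connected graph on the unknowns with an edge for every off-diagonal nonzero. It may be the graph of $A$ or a mesh graph containing it. Let $N_B(\lambda)$ count the eigenvalues below $\lambda$ of the principal submatrix $A_B$, and let $N(\lambda)$ count those of $A$.

| Symbol | Meaning |
|---|---|
| $\Omega_i$, $R_i$ | subdomain $i$ and restriction to it |
| $H$ | subdomain diameter in graph distance (the factor $H/h$ of [12]) |
| $s=n/H^d$ | on a mesh, comparable to the number of subdomains |
| $V$, $\Pi$ | coarse space and orthogonal projection onto it |
| $R_0$ | coarse restriction with orthonormal rows, so $\Pi=R_0^TR_0$ |
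| $A_0=R_0AR_0^T$ | coarse matrix |

For $H\ge2$, a partition is **$H$-regular** if each subdomain has diameter at most $H$, and each ball of radius $r\ge H$ meets at most $C_0(r/H)^d$ subdomains. A **DDG space** has the form $V=\bigoplus_iZ_i$ with $Z_i\subset\mathbb R^{\Omega_i}$. Stacking bases of the $Z_i$ produces $\max_i\dim Z_i$ generating vectors for $V$.

The following hypotheses are assumed only where stated.

- **(W)** $N(\lambda)\le Kn\lambda^{d/2}$ for all $\lambda>0$.
- **(LW)** $N_B(\lambda)\le K|B|\lambda^{d/2}$ for all balls $B$ and all $\lambda>0$.
- **(G)** $C_0^{-1}r^d\le|B(x,r)|\le C_0r^d$ for all $x$ and all $r$ between 1 and the diameter.

Condition (LW) implies (W), and (W) implies $\lambda_{\min}(A)\ge(Kn)^{-2/d}$.

For example, (LW) holds for conforming Lagrange elements on a quasi-uniform mesh whenever the form is bounded and coercive on $H_0^1$. Indeed, vectors supported in $B$ represent functions supported in a set of volume $O(|B|h^d)$. The $j$th Dirichlet eigenvalue of a set of volume $v$ is at least $c(j/v)^{2/d}$ [19], and the min-max principle gives the claim. This covers diffusion with bounded contrast and clamped compressible elasticity. The condition survives arbitrary orthogonal changes of variables at each node, although these destroy polynomial generating vectors.

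Under (G), an $H$-regular partition can be computed in $O(n)$ time, with a larger constant $C_0$. Repeatedly pick an unassigned vertex and give it all unassigned vertices within distance $H/2$. The balls of radius $H/4$ about the chosen vertices are disjoint. Volume comparison then gives both regularity and bounded overlap of the searches.

A space $V$ has the **weak approximation property** with constant $\Gamma$ if

$$\operatorname{dist}(u,V)\le\Gamma\|u\|_A\qquad\text{for all }u.\tag{1}$$

By min-max, the smallest such space has dimension $N(\Gamma^{-2})$. So if dimension $O(s)$ and $\Gamma=O(H)$ are attainable for every $H$, then (W) holds for $\lambda\gtrsim n^{-2/d}$.

## 4. The Coarse Grid

Fix an integer $m\ge2$. For each subdomain choose $x_i\in\Omega_i$, and put $r_j=2^jH$ and $B_j=B(x_i,r_j)$ for $j\ge0$. Define the seminorms

$$|u|_j^2=\sum_{l=0}^m\big\|(r_j^2A)^lu\big\|_{B_j}^2 .$$

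Their dependence on $i$ is suppressed. They satisfy $\|R_iu\|\le|u|_0\le|u|_1\le\cdots$. Let $E_j$ be $\mathbb R^n$ modulo the kernel of $|\cdot|_j$, with the induced Euclidean norm.

For integers $0\le a<b$, regard $R_i$ as a map from $E_b$ to $\mathbb R^{\Omega_i}$. Let $Z_i(a,b)$ be the span of its left singular vectors with singular value greater than $2^{-(m-1)(b-a)}$. By construction,

$$\operatorname{dist}\big(R_iu,\,Z_i(a,b)\big)\le2^{-(m-1)(b-a)}|u|_b\qquad\text{for all }u.\tag{2}$$

Given an integer order $p\ge1$ and an integer $J\ge1$, set $m=4p+\lceil d\rceil+2$ and

$$Z_i=\sum_{a\in\{J,\,2J,\,4J,\dots\}}Z_i(a,2a),\qquad V=\bigoplus_iZ_i .\tag{3}$$

Lemma 5 will show that only finitely many summands are nonzero. The parameter $J$ trades accuracy for size. As in [12], the coarse solution is $R_0^Tu_0$, where $A_0u_0=R_0f$.

## 5. Coarse Grid Analysis

The first result assumes nothing about the spectrum.

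**Theorem 1.** *For every $A$ as in Section 3 and every $H$-regular partition, the space (3) satisfies*

$$\|u-\Pi u\|\le C\,(4^JH)^p\,\|A^{p/2}u\|\qquad\text{for all }u,\tag{4}$$

$$\dim V\le C\sum_{j>J}\frac{2^{dj}}{j}\,N\!\left(\frac{C}{4^jH^2}\right).\tag{5}$$

*The constant $C$ depends only on $p$, $d$ and $C_0$.*

For $p=J=1$, inequality (4) is the weak approximation property with $\Gamma=O(H)$. For larger $p$ it is an algebraic counterpart of approximation by piecewise polynomials. Galerkin optimality and $\|A\|\le1$ show that its right side also bounds the coarse grid error $\|u-R_0^Tu_0\|_A$.

**Corollary 2.** *Suppose in addition that (W) holds and $s\ge2$. Then, with $C$ depending also on $K$,*

$$\dim V\le C\,s\,\log\!\Big(2+\frac{\log s}{J}\Big).\tag{6}$$

*Under (LW) and (G), every subdomain satisfies $\dim Z_i\le C\log(2+J^{-1}\log s)$.*

Taking $J=1$ gives the $\log\log s$ bound. Taking $J$ proportional to $\varepsilon\log s$ gives dimension $O(s)$, at the price of replacing $H$ by $s^\varepsilon H$ in the error bound. The next theorem shows that this trade-off is sharp.

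**Theorem 3.** *For every integer $d\ge2$ there are constants $\mu,K,c>0$ with the following property. Let $T=4^k$ with $k\ge1$ an integer, and let $H\ge8\sqrt T$ be a power of two. Take the cubic grid with $2^TH$ nodes per side and $\mu$ unknowns per node, and join unknowns at equal or adjacent nodes.*

*There is a matrix on this graph that satisfies (LW) and for which the following holds. If $J,D\ge1$, and $V$ is spanned by vectors with supports of diameter at most $DH$, and $V$ satisfies (1) with $\Gamma=4^JH$, then*

$$\dim V\ge c\,D^{-d}\,s\,\big(\log_4(T/J)-2\big).$$

Here $s=\mu2^{dT}$, so $T$ is comparable to $\log s$. For fixed $D$, the bound matches (6) up to constants whenever $J\le T/64$.

### 5.1 Local Rank Bounds

Put $\Lambda=3\cdot4^m$ and $k_{ij}=N_{B_j}(\Lambda^2r_j^{-2})$.

**Lemma 4.** *For $j\ge1$, the inequality $|u|_{j-1}\le4^{1-m}|u|_j$ holds on a subspace of codimension at most $mk_{ij}$.*

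*Proof.* Write $r=r_j\ge4$ and define

$$\chi_y=\max\{0,\min\{1,\,3-4\operatorname{dist}(x_i,y)/r\}\}.$$

Then $\chi=1$ on $B_{j-1}$, and $\chi$ is supported in $B_j$. It changes by at most $4/r$ along an edge, and only along edges with both ends in $B_j$. The usual localization identity and the row sum bound give, for every $v$,

$$
\begin{aligned}
\|\chi v\|_A^2&=(\chi^2v)^TAv-\tfrac12\sum_{y,z}A_{yz}(\chi_y-\chi_z)^2v_yv_z\\
&\le\|v\|_{B_j}\|Av\|_{B_j}+8r^{-2}\|v\|_{B_j}^2\\
&\le r^{-2}\Big(\tfrac{17}2\|v\|_{B_j}^2+\tfrac12\|r^2Av\|_{B_j}^2\Big).
\end{aligned}
$$

Let $v_l=(r^2A)^lu$. For $0\le l<m$, require $\chi v_l$ to be orthogonal to the $k_{ij}$ lowest eigenvectors of $A_{B_j}$. These are $mk_{ij}$ linear conditions on $u$. They imply $\|\chi v_l\|^2\le\Lambda^{-2}r^2\|\chi v_l\|_A^2$, and therefore

$$\sum_{l<m}\|v_l\|_{B_{j-1}}^2\le9\Lambda^{-2}|u|_j^2=16^{-m}|u|_j^2 .$$

Hence $|u|_{j-1}^2=\sum_{l\le m}16^{-l}\|v_l\|_{B_{j-1}}^2\le2\cdot16^{-m}|u|_j^2$. ∎

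**Lemma 5.** *For $0\le a<b$,*

$$\dim Z_i(a,b)\le\frac{2m}{b-a}\sum_{a<j\le b}k_{ij}.$$

*Proof.* Let $q$ be the least integer greater than the right side. For a linear map $X$, let $\pi(X)$ be the product of its $q$ largest singular values, padded with zeros if necessary. This is the norm of the $q$th exterior power of $X$, so $\pi(XY)\le\pi(X)\pi(Y)$ (Horn [14]).

The identity induces contractions $I_j:E_j\to E_{j-1}$. By Lemma 4, at most $mk_{ij}$ singular values of $I_j$ exceed $4^{1-m}$. Thus

$$\pi(I_j)\le4^{(1-m)(q-mk_{ij})},$$

which holds trivially when $q<mk_{ij}$.

The map $R_i:E_b\to\mathbb R^{\Omega_i}$ is $I_{a+1}\cdots I_b$ followed by a contraction. The choice of $q$ gives $m\sum_jk_{ij}\le q(b-a)/2$, so

$$\pi(R_i)\le4^{(1-m)q(b-a)/2}.$$

Its $q$th singular value is therefore at most $2^{-(m-1)(b-a)}$, and $\dim Z_i(a,b)\le q-1$. ∎

### 5.2 The Upper Bound

*Proof of Theorem 1.* Split $u$ by eigenvalue as $u=u_*+\sum_au_a$, where $a$ ranges over $J,2J,4J,\dots$. The part $u_*$ has eigenvalues above $r_{2J}^{-2}$, and $u_a$ has eigenvalues in $(r_{4a}^{-2},r_{2a}^{-2}]$. Then

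$$\|u_*\|\le(4^JH)^p\|A^{p/2}u\|,\qquad\|u_a\|\le2^{4ap}H^p\|A^{p/2}u\|.$$

Each vertex lies in at most $C_04^{da}$ of the balls $B(x_i,r_{2a})$. Also $\|(r_{2a}^2A)^lu_a\|\le\|u_a\|$ for every $l$. Squaring (2) and summing over subdomains gives

$$\|u_a-\Pi u_a\|\le C\,2^{(d+1-m)a}\|u_a\|\le C\,2^{-a}H^p\|A^{p/2}u\|.$$

Summing over $a$ proves (4).

For the dimension, Lemma 5 gives

$$\dim Z_i\le4m\sum_{j>J}\frac{k_{ij}}{j}.\tag{7}$$

Fix $j$. By regularity, the subdomains can be colored with $C2^{dj}$ colors so that centers of the same color are more than $3r_j$ apart. The balls $B(x_i,r_j)$ of one color are disjoint and are not coupled by $A$. The principal submatrix on their union is thus block diagonal. By eigenvalue interlacing, their numbers $k_{ij}$ sum to at most $N(\Lambda^2r_j^{-2})$. Consequently

$$\sum_ik_{ij}\le C2^{dj}N(\Lambda^2r_j^{-2}),$$

and (5) follows. ∎

*Proof of Corollary 2.* Under (W), $N(\Lambda^2r_j^{-2})\le K\Lambda^ds\,2^{-dj}$. This count is an integer, so it vanishes for $j>C\log s$. Each remaining term of (5) is at most $Cs/j$, which gives (6).

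Under (LW) and (G) we also have $k_{ij}\le KC_0\Lambda^d$. By interlacing, $k_{ij}=0$ for $j>C\log s$. Now apply (7). ∎

### 5.3 The Lower Bound

We prove Theorem 3 using $k$ families of trees. Each family carries a vector of very low energy into every subdomain. Damping along the branches keeps the trees from contributing too many small eigenvalues.

**The trees.** Number the nodes by $\{0,\dots,2^TH-1\}^d$. A cube of level $t$ is a dyadic cube of side $2^tH$. For each *type* $\alpha\in\{1,\dots,k\}$ and each $0\le t\le4^\alpha$, put

$$\nu(\alpha,t)=3+\alpha-\lceil\log_4\max\{t,1\}\rceil\in[3,k+3].$$

In the level-$t$ cube with lowest corner $z$, place a *hub* of type $\alpha$ at

$$z+2^tH\big(\tfrac12+2^{-\nu(\alpha,t)}\big)(1,\dots,1).$$

This is a grid node because $H\ge2^{k+3}$. The two lowest nonzero binary digits of any one coordinate determine $t$ and $\nu$, and hence $\alpha$.

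For $t\ge1$, join each hub to the hubs of the same type in its $2^d$ subcubes. Use shortest lattice paths that adjust one coordinate after another. We call these paths *wires of level $t$*. A wire stays in its level-$t$ cube. Its endpoints differ by at least $2^tH/8$ in each coordinate, so its length $\ell$ satisfies

$$2^tH/4\le\ell\le d\,2^tH.$$

Give each hub one unknown, and give each wire its own unknowns at its interior nodes. This produces one rooted tree of type $\alpha$ in each cube of level $4^\alpha$.

Since $d\ge2$, a node on a wire shares a coordinate with one of the wire's endpoints. That coordinate determines the type and leaves two choices for the level. The node then determines the cube. So at most $\mu=d2^{d+1}$ wires visit any node. Add isolated unknowns until every node has exactly $\mu$.

The *pitch* of a wire of type $\alpha$ and level $t$ is the power of two

$$w=2^{t-1-\nu(\alpha,t-1)}H.$$

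The wire runs along the lines of the lattice $w\mathbb Z^d$. It starts, turns and ends only at points of that lattice. Pitch decreases away from the root.

**The matrix.** Give each edge of such a wire the damping factor

$$\exp\!\Big(-\frac{2^{\nu(\alpha,t)}}{100\,\ell}\Big)\le\exp\!\Big(-\frac1{400\,d\,w}\Big).\tag{8}$$

The inequality uses $\nu(\alpha,t-1)\le\nu(\alpha,t)+1$.

If the unknown $y$ has parent $y'$, set $(Su)_y=\theta_yu_{y'}$. Here $\theta_y$ is the damping factor of the edge, multiplied by $2^{-d/2}$ when $y'$ is a hub. At roots and isolated unknowns set $(Su)_y=0$. Define

$$A=(3+2^{d/2})^{-1}(I-S)^T(I-S).$$

This matrix is SPD because $S$ is nilpotent. It couples only parents with children, and its absolute row sums are at most 1.

**Verification of (LW).** For a set $X$ of unknowns, let $S_X$ be $S$ with the rows in $X$ set to zero. Each row of $S_X^t$ has at most one nonzero, so its norm is its largest column norm. The squared branching factors $2^{-d}$ sum to one at each branching hub. Therefore $\|S_X^t\|$ is at most the largest product of damping factors along a downward path $y_0,\dots,y_t$ with $y_1,\dots,y_t\notin X$.

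Let $\rho\ge1$ be a power of two. Call $X$ *$\rho$-blocking* if it contains one of $y_1,\dots,y_\rho$ for every downward path $y_0,\dots,y_\rho$ lying in wires of pitch at least $\rho$.

Suppose $X$ is $\rho$-blocking. A downward path of $2\rho$ edges that avoids $X$ after its start must have its last $\rho$ edges in wires of pitch below $\rho$. By (8), $\|S_X^{2\rho}\|\le e^{-1/(400d)}$. Since $\|S_X\|\le1$, the Neumann series gives $\|(I-S_X)^{-1}\|\le C\rho$.

If $u$ vanishes on $X$, then $(I-S_X)u$ vanishes on $X$ and equals $(I-S)u$ elsewhere. Hence

$$\|u\|\le C_1\rho\,\|u\|_A\qquad\text{whenever }u|_X=0,\tag{9}$$

where $C_1$ depends only on $d$.

Let $B$ be a ball whose radius $r$ lies between 1 and the diameter, so that $|B|\ge cr^d$. We use two blocking sets.

- *The complement of $B$, with $8r\le\rho<16r$.* The path $y_1,\dots,y_\rho$ turns at most once. It therefore contains a straight piece longer than $2r$, and leaves $B$. By (9), $N_B(\lambda)=0$ for $\lambda\le(16C_1r)^{-2}$.
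- *The unknowns located on $\rho\mathbb Z^d$.* A path in wires of pitch at least $\rho$ visits this lattice every $\rho$ steps. For $(16C_1r)^{-2}<\lambda\le C_1^{-2}$, take the largest $\rho$ with $C_1\rho\le\lambda^{-1/2}$. Then $\rho<16r$, and (9) gives
$$N_B(\lambda)\le|X\cap B|\le\mu(2r/\rho+1)^d\le C|B|\lambda^{d/2}.$$

For $\lambda>C_1^{-2}$ it is enough to use $N_B(\lambda)\le|B|$. Balls consisting of one unknown are covered because the diagonal of $A$ is bounded below. This proves (LW).

**Vectors of low energy.** On a tree of type $\alpha$, let $\phi$ equal 1 at the root and satisfy $\phi=S\phi$ elsewhere. The damping exponents from the root to a leaf sum to

$$\sum_{t=1}^{4^\alpha}\frac{2^{\nu(\alpha,t)}}{100}\le\frac{8\cdot2^\alpha}{100}\sum_{t=1}^{4^\alpha}t^{-1/2}\le0.16\cdot4^\alpha .$$

There are $2^{d4^\alpha}$ wires of level 1, each of length at least $H/2$. Since $e^{-0.32}\ge2^{-1/2}$, we have $\phi^2\ge2^{-d4^\alpha}2^{-4^\alpha/2}$ on them. The squared norm of $\phi$ on these wires is thus at least $\tfrac12H2^{-4^\alpha/2}$.

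Multiply $\phi$ by a function that rises linearly from 0 to 1 along each wire leaving the root, and equals 1 afterwards. For the resulting vector $\psi$, the residual $(I-S)\psi$ is supported on those $2^d$ wires. There its entries are at most $2^{-d/2}/\ell$. Hence $\|\psi\|_A^2\le4H^{-1}2^{-4^\alpha}$.

Let $\psi_\alpha$ be the sum of these vectors over all trees of type $\alpha$, and let $M_\alpha$ be its squared norm on the wires of level 1. We have shown that

$$\|\psi_\alpha\|_A^2\le8H^{-2}2^{-4^\alpha/2}M_\alpha .$$

Call $\alpha$ *active* if $4^\alpha\ge16J$. There are $k'\ge\log_4(T/J)-2$ active types. For each of them, (1) gives

$$\operatorname{dist}(\psi_\alpha,V)^2\le M_\alpha/2.\tag{10}$$

**Counting.** There are $q=2^{d(T-1)}$ cubes $Q$ of level 1. Let $U_Q$ be the unknowns on the level-1 wires in $Q$, and let $V_Q$ be the restriction of $V$ to $U_Q$.

The total damping of a wire depends only on its type and level. So the restriction of $\psi_\alpha$ to $U_Q$ has squared norm $M_\alpha/q$ for every $Q$. Let $e_{Q,\alpha}$ be this restriction normalized to length one. Different types have disjoint supports, so these vectors are orthonormal, and

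$$\sum_{\alpha\text{ active}}\operatorname{dist}(e_{Q,\alpha},V_Q)^2\ge k'-\dim V_Q .$$

By (10), the left side summed over $Q$ is at most $k'q/2$. Therefore $\sum_Q\dim V_Q\ge k'q/2$.

Choose a basis of $V$ from its local spanning vectors. Each meets at most $(3D)^d$ cubes, so $\dim V\ge k'q/(2(3D)^d)$. Since $q=s/(\mu2^d)$, Theorem 3 follows. ∎

The graph of $A$ can be made equal to the whole grid graph. Average $A$ with a sufficiently small multiple of that graph's Laplacian. The result lies between $A/2$ and $A$, so both conclusions persist.

The lower bound also applies to two-level additive Schwarz with exact solves, bounded overlap and subdomains of diameter $O(H)$. If its condition number is $\kappa$, every $u$ splits as $v+\sum_iu_i$ with $v\in V$, local $u_i$, and $\sum_i\|u_i\|_A^2\le\kappa\|u\|_A^2$. Condition (LW) gives $\|u_i\|\le CH\|u_i\|_A$, so (1) holds with $\Gamma=C\sqrt\kappa H$. For these matrices, bounded $\kappa$ therefore requires $\Omega(\log\log s)$ locally supported coarse vectors per subdomain.

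## 6. A Multilevel Preconditioner

The construction in Section 4 involves very large balls and is expensive. For a solver, we use a separate DDG space for each band of eigenvalues and find it by random sampling. We count operations in exact arithmetic, with a dense singular value decomposition at its usual cost.

**Theorem 6.** *Assume (G) and (LW) with $d>1$. A randomized algorithm, given $A$, the graph and the constants $d,C_0,K$, builds a symmetric operator $M$ in $O(n\log^2n\,\log\log n)$ operations. Storing and applying $M$ cost $O(n\log\log n)$. With probability at least $1-1/n$, the spectrum of $MA$ lies in $[\tfrac14,\tfrac32]$. The implied constants depend only on $d$, $C_0$ and $K$.*

After setup, conjugate gradients thus reduces the energy error by a factor $\varepsilon$ in $O(n\log\log n\,\log(1/\varepsilon))$ operations. The rest of this section is the proof.

### 6.1 Construction

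Put $\beta=d^{1/4}>1$. In this section $m$ is the least integer with $(\beta-1)(m-1)\ge4d^2$, and $k_0=\lceil2mKC_0\Lambda^d\rceil$ with $\Lambda=3\cdot4^m$. For a large constant $\rho_0$, chosen last, define

$$\rho_\ell=\rho_0^{\beta^\ell},\qquad\sigma_\ell=\rho_\ell^{-2},\qquad L_\ell=A+\sigma_\ell I,\qquad G_\ell=L_\ell^{-1}.$$

We build symmetric operators $M_\ell$ such that

$$\varepsilon_\ell:=\big\|L_\ell^{1/2}(M_\ell-G_\ell)L_\ell^{1/2}\big\|\le\tfrac12.\tag{11}$$

We repeatedly use Chebyshev iteration. It approximates $1/(t+\sigma)$ on $[0,1]$ to relative error $\eta$ by a polynomial of degree $O(\sigma^{-1/2}\log(2/\eta))$. In particular, we can take $M_1$ and $M_2$ to be polynomials in $A$ of bounded degree, with $\varepsilon_1,\varepsilon_2\le\frac14$.

For $\ell\ge2$, as long as $\rho_\ell^d<Kn$, write

$$H=\rho_{\ell-2},\qquad\rho=\rho_{\ell-1},\qquad\eta=H^{-4d^2},\qquad\Phi=(I+\rho^2A)^{-m},$$

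and perform these steps.

1. Compute an $H$-regular partition.
2. Draw a fresh $n\times g$ standard Gaussian matrix $\Xi$, with $g=\lceil C\log n\rceil$. Compute generating vectors $F=\widehat\Phi\,\Xi$. Here $\widehat\Phi$ is $\Phi=(\sigma_{\ell-1}G_{\ell-1})^m$ with each solve replaced by $O(\log H)$ Richardson steps preconditioned by $M_{\ell-1}$. By (11), this many steps ensure $\|\widehat\Phi-\Phi\|\le\eta$.
3. On each subdomain keep the $k_0$ leading left singular vectors of $R_iF$, or all of $\mathbb R^{\Omega_i}$ if $|\Omega_i|\le k_0$. This defines $V$, $R_0$ and $A_0$ for the level.
4. For $j\in\{\ell,\ell+1\}$, let $Q_j=R_0^T(A_0+\sigma_jI)^{-1}R_0$. Obtain $\widehat Q_j$ by replacing the inverse with a Chebyshev polynomial of relative error $\rho/\rho_\ell$. Set
$$M_{\ell+1}=M_\ell+\widehat Q_{\ell+1}-\widehat Q_\ell .$$

The output $M$ is the last $M_\ell$.

### 6.2 Accuracy of the Sampled Space

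Assume that (11) holds up to level $\ell$. Apply (2) and Lemma 5 with $a=0$ and $b=\lfloor\log_2(\rho/H)\rfloor$. We have $\dim Z_i(0,b)\le k_0$ and $2^{-(m-1)b}\le C\eta$. Also $|\Phi w|_b\le\sqrt{m+1}\,\|w\|$, because $r_b\le\rho$.

Truncating the singular value decomposition after $k_0$ terms therefore gives

$$R_i\widehat\Phi=X_1+X_2,\qquad\|X_2\|\le C\eta .$$

We may assume $|\Omega_i|>k_0$. In the corresponding right singular vectors, $\Xi$ becomes two standard Gaussian matrices: $\Xi_1$ with $k_0$ rows, and $\Xi_2$ with at most $|\Omega_i|$ rows.

For an $e\times g$ standard Gaussian matrix, the largest singular value is at most $\sqrt g+\sqrt e+t$. If $e\le g$, the smallest is at least $\sqrt g-\sqrt e-t$. Each bound fails with probability at most $e^{-t^2/2}$ [11]. Take $t=\sqrt g/4$. With a large enough constant in $g$, except with probability $n^{-3}$,

$$\|\Xi_1^\dagger\|\le2/\sqrt g,\qquad\|\Xi_2\|\le2\sqrt g+|\Omega_i|^{1/2}.$$

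Let $\Pi_i$ project onto the vectors kept in step 3. It gives the best rank-$k_0$ approximation of $(X_1+X_2)\Xi$, so its error on that matrix is at most $\|X_2\Xi\|$. Hence $\|(I-\Pi_i)X_1\Xi\|\le2\|X_2\Xi\|$. Multiplying by $\Xi_1^\dagger$, and adding the terms $X_2$ and $R_i(\Phi-\widehat\Phi)$, yields

$$\|(I-\Pi_i)R_i\Phi\|\le CH^{d/2}\eta.\tag{12}$$

To combine these local bounds, approximate $\Phi$ within $\eta$ by a polynomial $\widetilde\Phi$ in $A$ of degree at most $\Delta=\lceil C\rho\log H\rceil$. Note that $H\le\Delta\le CH^d$. Inequality (12) also holds for $\widetilde\Phi$. The vector $R_i\widetilde\Phi w$ depends only on entries of $w$ within distance $\Delta$ of $\Omega_i$. Each entry is used by at most $C(\Delta/H)^d$ subdomains. Summing squares gives

$$\|(I-\Pi)\Phi\|\le C\Delta^{d/2}\eta\le CH^{-7d^2/2}.$$

Split any $u$ as $u_{\rm lo}+u_{\rm hi}$, with eigenvalues at most and above $\rho^{-2}$ respectively. Then $u_{\rm lo}=\Phi w$ with $\|w\|\le2^m\|u\|$. We have $\|L_j\|\le2$ and $\sigma_{\ell+1}^{3/2}=H^{-3\beta^3}\ge H^{-3d}$. For large $\rho_0$, the choice $v=\Pi u_{\rm lo}$ therefore shows

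$$\min_{v\in V}\|u-v\|_{L_j}\le\|u_{\rm hi}\|_{L_j}+\sigma_{\ell+1}^{3/2}\|u\|,\qquad j\in\{\ell,\ell+1\}.\tag{13}$$

### 6.3 Condition Number

Put $\delta=\sigma_\ell-\sigma_{\ell+1}\le\rho_\ell^{-2}$ and $W=L_{\ell+1}^{1/2}$. Since $R_0R_0^T=I$, the resolvent identity holds for the $Q_j$ as well as for the $G_j$. Thus

$$(Q_{\ell+1}-Q_\ell)-(G_{\ell+1}-G_\ell)=\delta\big[(Q_{\ell+1}-G_{\ell+1})Q_\ell+G_{\ell+1}(Q_\ell-G_\ell)\big].\tag{14}$$

The vector $Q_jf$ is the best approximation of $G_jf$ from $V$ in the $L_j$-norm. In particular $0\le Q_j\le G_j$. This gives

$$\|WQ_jW\|\le1,\qquad\|Q_\ell W\|\le\|Q_\ell^{1/2}\|\,\|Q_\ell^{1/2}W\|\le\rho_\ell .$$

Apply (13) first to $u=G_{\ell+1}f$ with $j=\ell+1$, and then to $u=G_\ell W^{-1}f$ with $j=\ell$. Using $L_{\ell+1}\le L_\ell$ in the second case, we find

$$\|W(G_{\ell+1}-Q_{\ell+1})\|\le\rho+1,\qquad\|W(G_\ell-Q_\ell)W^{-1}\|\le\rho^2+1 .$$

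Multiply (14) by $W$ on both sides, and note that $WG_{\ell+1}=W^{-1}$. The result has norm at most

$$\rho_\ell^{-2}\big(2\rho\rho_\ell+2\rho^2\big)\le4\rho/\rho_\ell .$$

The two Chebyshev approximations add at most $2\rho/\rho_\ell$. Since $\|WL_\ell^{-1/2}\|\le1$, the error inherited from $M_\ell$ does not grow. Hence

$$\varepsilon_{\ell+1}\le\varepsilon_\ell+6\rho_{\ell-1}/\rho_\ell .$$

The increments decay doubly exponentially, and their sum is below $\frac14$ for large $\rho_0$. So (11) holds at every level. A union bound over subdomains and levels bounds the failure probability by $1/n$.

At the last level, $\sigma_\ell\le(Kn)^{-2/d}\le\lambda_{\min}(A)$. Thus $A\le L_\ell\le2A$, and (11) places the spectrum of $MA$ in $[\frac14,\frac32]$.

### 6.4 Cost

There are $O(\log\log n)$ levels. On each, $R_0$ has at most $k_0n$ nonzeros. Since $H^d<Kn$, there are $O(n/H^d)$ subdomains, each with boundedly many neighbors. So $A_0$ has $O(n/H^d)$ nonzeros and can be formed in $O(n)$ operations.

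The coarse polynomials have degree $O(H^{\beta^3}\log H)=O(H^d)$, because $\beta^3<d$. Each level therefore costs $O(n)$ to apply.

Step 2 uses $O(g\log H)$ applications of $M_{\ell-1}$. The values $\log H$ grow geometrically and sum to $O(\log n)$. Step 3 costs $O(ng^2)$ per level. The total setup cost is $O(n\log^2n\,\log\log n)$, which completes the proof of Theorem 6. ∎

## 7. Discussion

Weyl's law as used here is the law for second-order operators. The biharmonic matrices treated in [12] do not satisfy it uniformly. Theorem 1 still applies to them, but its dimension bound is then too large to be useful. High coefficient contrast can likewise enlarge $K$.

The constants in the proofs are large, and we report no numerical experiments or rounding error analysis. The results describe asymptotic behavior and do not recommend parameter values.

Two questions remain open. Corollary 2 needs only the global law (W), whereas the solver needs (LW), and we do not know whether (W) suffices for a nearly linear solver. Also, Theorem 3 limits the dimension of local coarse spaces but not the cost of solving, so an $O(n)$ preconditioner under (LW) is not excluded.

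## 8. Conclusion

High-order DDG coarse grids can be constructed from a sparse SPD matrix and a regular partition, with a size controlled by the eigenvalues. Under Weyl's law in dimension $d\ge2$, requiring a local basis costs a factor of order $\log\log s$ in the worst case. When the law holds on every ball of a mesh of dimension greater than one, random generating vectors give a uniformly effective preconditioner at nearly linear cost.
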